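# The instrument strength needed to estimate linear panel data models with latent groups and endogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately group-specific coefficients can be estimated in a linear panel with endogenous regressors, $G$ latent groups, and unit-specific first stages. Choi and Okui (2024) prove consistency when the number of periods $T$ diverges and the instruments are strong and fixed in number. Let $N$ be the number of units, $m$ the number of instruments, and $\lambda$ the concentration parameter of a typical unit. We show that for every $T\ge 2G$ the minimax rate is
$$N^{-1/2}\{\lambda^{-1/2}+\sqrt m/\lambda+(\sqrt m/\lambda)^G\},$$
truncated at one, and that no estimator is uniformly consistent when $T<2G$. The rate is attained by minimizing a product of split-sample moment criteria, even when no unit can be classified. The estimator is asymptotically normal, and $G$ can be selected consistently, down to the threshold for consistency. With strong instruments and a long panel, a second step matches the estimator that knows all memberships and first stages.

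## 1 Introduction

This paper studies instrumental variables (IV) estimation of a linear panel data model whose coefficient vector takes one of $G$ values, according to an unobserved grouping of the units. Each unit has its own first stage. We ask how long the panel and how strong the instruments must be, and we find the optimal rate of convergence.

Choi and Okui (2024), henceforth CO, show that minimizing a pooled GMM objective function over coefficients and memberships fails in this model. They propose applying Kmeans to first-stage fitted values instead. Their main results, Theorems 4–7, give consistency of the coefficients and memberships when $N,T\to\infty$, the number of instruments is fixed, and the instruments are strong. No rate or limiting distribution is given for the coefficients.

Under these conditions, the time series of a typical unit reveals its group. That fails in short panels and when individual first stages are weak. Pooling the first stages need not help, because coefficients of opposite signs cancel.

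Let $m$ be the number of instruments, and let $\lambda$ be of the order of $T$ times the squared norm of a typical first-stage coefficient. Our main result gives the following minimax rates for $T\ge2G$, each truncated at one.

| Strength | Known groups | Latent groups |
|---|---|---|
| $\lambda\ge m$ | $(N\lambda)^{-1/2}$ | $(N\lambda)^{-1/2}$ |
| $\sqrt m\le\lambda\le m$ | $N^{-1/2}\sqrt m/\lambda$ | $N^{-1/2}\sqrt m/\lambda$ |
| $\lambda\le\sqrt m$ | $N^{-1/2}\sqrt m/\lambda$ | $N^{-1/2}(\sqrt m/\lambda)^G$ |

As $N\to\infty$, uniformly consistent estimation is therefore possible if and only if eventually $T\ge2G$ and
$$N^{1/(2G)}\,\lambda/\sqrt m\to\infty. \tag{1}$$

The setting of CO is $\lambda\asymp T\to\infty$ with $m$ fixed. There we obtain the rate $(NT)^{-1/2}$, and this rate persists for fixed $T$. Condition (1) also allows $m>T$ and $\lambda\to0$. In contrast, consistent classification requires $\lambda/\sqrt m\to\infty$.

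We first prove the lower bound. We then construct an estimator that attains it, using only second moments and no knowledge of $\lambda$ or of the error variances. With fourth moments and nondegenerate errors, we obtain standard errors and a consistent estimator of $G$ under (1) itself.

### Related literature

Kmeans estimation of grouped panels was developed by Bonhomme and Manresa (2015), and Chetverikov and Manresa (2022) give spectral alternatives. Su, Shi, and Phillips (2016) and Mehrabani (2023) derive distribution theory for penalized GMM with endogenous regressors. It rests on consistent classification in long panels with strong instruments. Dzemski and Okui (2021) obtain the rate $(NT)^{-1/2}$ for group intercepts while allowing some misclassification. Akgun and Okui (2025) study inference when groups may not be separated, and Nishi and Okui (2026) study inference on unit-specific coefficients. We know of no earlier threshold or minimax rate for instrument strength with latent groups.

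When $G=1$, the model has $Nm$ instruments and concentration parameter $N\lambda$. Condition (1) then says that the concentration parameter dominates the square root of the number of instruments. Chao and Swanson (2005) and Chao et al. (2012) show that this is sufficient, and Mikusheva and Sun (2022) show that it is necessary. We extend their threshold to every $G$.

Our estimator combines two existing ideas. Multiplying the equations of several subspaces to eliminate the memberships is the basis of generalized principal component analysis (Vidal, Ma, and Sastry 2005). Usevich and Markovsky (2016) correct such polynomial fits for Gaussian noise. We remove the effect of the noise by sample splitting, as in Angrist and Krueger (1995), so that no model for it is needed.

The lower bound uses moment matching, as in Heinrich and Kahn (2018), Wu and Yang (2020), and Bandeira, Niles-Weed, and Rigollet (2020). It also uses the chi-square method of Ingster and Suslina (2003). Vandermeulen and Scott (2019) show that $2G-1$ observations per unit identify a mixture of $G$ distributions. Their result does not apply here, because units in the same group have different distributions.

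**Organization of the paper.** Section 2 sets out the model. Section 3 gives the lower bound. Section 4 introduces the estimator and its properties. Section 5 contains extensions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, we observe $y_{it}\in\mathbb R$, $x_{it}\in\mathbb R^d$, and $z_{it}\in\mathbb R^m$, with
$$y_{it}=x_{it}'\beta^0_{g_i^0}+u_{it},\qquad \mathbb E[z_{it}u_{it}]=0,\qquad \mathbb E[z_{it}x_{it}']=\Gamma_i. \tag{2}$$
The memberships $g_i^0\in\{1,\dots,G\}$ and the matrices $\Gamma_i$ are unknown and nonrandom. If $x_{it}=\Pi_i'z_{it}+v_{it}$ is the first-stage projection and $\mathbb E[z_{it}z_{it}']=\Sigma_i$, then $\Gamma_i=\Sigma_i\Pi_i$. Thus (2) includes homogeneous, grouped, and unit-specific first stages. The numbers $d$ and $G$ are fixed. Everything else may vary with $N$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We write $i\in g$ for $g_i^0=g$. Let $W_{it}=z_{it}(y_{it},x_{it}')$ and $\tilde b=(1,-b')'$, so that
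$$\mathbb E[W_{it}]\,\tilde b=\Gamma_i(\beta^0_{g_i^0}-b).$$

**Assumption 1.** For constants $M\ge1$ and $p\ge2$, and a number $\lambda>0$:

(a) $\|\beta_g^0\|\le M$ for all $g$, and $\|\beta_g^0-\beta_h^0\|\ge1/M$ for $g\ne h$.

(b) The units are independent.

(c) For every $i$, every interval $I$ of periods, and all unit vectors $v\in\mathbb R^m$ and $w\in\mathbb R^{d+1}$,
$$\Big\|\sum_{t\in I}v'(W_{it}-\mathbb EW_{it})w\Big\|_{L^p}\le M|I|^{1/2}.$$

(d) For every $g$ and all unit vectors $a_1,\dots,a_G\in\mathbb R^d$,
$$\frac TN\sum_{i\in g}\min_{h}\|\Gamma_ia_h\|^2\ge\lambda.$$

(e) $T\|\Gamma_i\|^2\le M(\lambda+\sqrt m)$ for every $i$.

Unless stated otherwise, $p=2$. With independent periods, (c) then holds whenever $\mathbb E[(y_{it}^2+\|x_{it}\|^2)z_{it}z_{it}']\preceq M^2I_m$. Heteroskedasticity and the degree of endogeneity are otherwise unrestricted.

Part (d) is the relevance condition. For $d=1$ it reads $(T/N)\sum_{i\in g}\|\Gamma_i\|^2\ge\lambda$, so some units may have irrelevant instruments. Part (e) rules out units whose strength greatly exceeds both $\lambda$ and the noise level $\sqrt m$.

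Suppose the eigenvalues of $\Sigma_i$ are bounded away from zero and infinity. Then the population version of CO's Assumption 7 implies (d) and (e) with $\lambda\asymp T$. To see (d), assign each unit to an index $h$ attaining the minimum. Their Assumption 7(b) says that in one of the resulting cells of group $g$, the matrix $N^{-1}\sum\Pi_i'\Sigma_i\Pi_i$ has eigenvalues bounded away from zero. Part (e) follows from their compact parameter space.

Define
$$\kappa=\frac{\lambda}{\sqrt m},\qquad \varepsilon=\lambda^{-1/2}+\kappa^{-1},\qquad s=\varepsilon+\kappa^{-G},\qquad r=\frac{s}{\sqrt N}.$$
As in CO, $d_H(\beta,\beta^0)$ is the Hausdorff distance between the sets $\{\beta_g\}$ and $\{\beta_g^0\}$. It is at most
$$D(\beta,\beta^0)=\min_\pi\max_g\|\beta_{\pi(g)}-\beta_g^0\|,$$
where $\pi$ ranges over permutations. Estimates are always relabeled by a permutation that attains $D$. The letters $c$ and $C$ denote positive constants that depend only on $(G,d,M,p)$, unless stated otherwise.

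## 3 No estimator works below the threshold

Let $\mathcal P$ be the set of data-generating processes that satisfy (2) and Assumption 1 with $p=2$, and whose observations are i.i.d. over $t$ within each unit.

**Theorem 1.** *There are $M_0$, $N_0$, and $c>0$, depending only on $(G,d)$, with the following property. If $M\ge M_0$, $N\ge N_0$, $m\ge d$, and $0<\lambda\le T$, then every estimator $\hat\beta$ satisfies*
$$\sup_{\mathcal P}\Pr\big(d_H(\hat\beta,\beta^0)\ge c\min\{1,r\}\big)\ge\tfrac14.$$
*If $T<2G$, this holds with $1$ in place of $\min\{1,r\}$. If the estimator may use the true memberships, it holds with $\varepsilon/\sqrt N$ in place of $r$.*

The exponent $G$ arises as follows. Two distributions on $G$ points can share their moments up to order $2G-2$. If the signs of the first stages are random, terms of odd order in the likelihood vanish. The first informative term then has order $2G$. It involves $2G$ distinct periods, and its size is of order $\kappa^G$.

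**Remark 1.** For $m=d=1$, the bound holds even when the first-stage coefficient takes only two values, $\pm\Pi$. This is the pattern in DGP 2 of CO. A grouped first stage therefore does not improve the worst-case rate.

## 4 An estimation strategy that attains the bound

### 4.1 Product of split-sample criteria

Choose $2G$ disjoint intervals of periods $I_1,\dots,I_{2G}$, called blocks, each of length at least $T/M$. The estimator is computed in two steps.

1. For each unit, compute $S_{il}=|I_l|^{-1}\sum_{t\in I_l}W_{it}$. For $j=1,\dots,G$, let $A_{ij}$ be the symmetric part of $S_{i,2j-1}'S_{i,2j}$, and let $f_{ij}(b)=\tilde b'A_{ij}\tilde b$.

2. With $\mathcal B=\{b:\|b\|\le M+1\}$, let $\hat\beta$ minimize over $\mathcal B^G$ the function
$$\hat Q(\beta)=\frac1N\sum_{i=1}^Nq_i(\beta),\qquad q_i(\beta)=\frac1{G!}\sum_\pi\prod_{j=1}^Gf_{ij}(\beta_{\pi(j)}).$$

If the blocks are independent, then
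$$\mathbb E\,q_i(\beta)=\prod_{g=1}^G\|\Gamma_i(\beta^0_{g_i^0}-\beta_g)\|^2.$$
This is zero at $\beta^0$, whichever group contains unit $i$. CO's estimator with unit-specific first stages takes the minimum of $G$ moment criteria for each unit (their Remark 3). Replacing the minimum by a product yields a criterion that can be estimated without bias.

The data enter only through $N^{-1}\sum_iA_{i1}\otimes\dots\otimes A_{iG}$. The minimization is nonconvex, but its size does not grow with $N$, $T$, or $m$.

To allow serial dependence, consider the subsamples indexed by a unit and a block. Let $\zeta$ be the total variation distance between their joint law and the product of their marginal laws.

- With independent periods, $\zeta=0$. Blocks of length $\lfloor T/(2G)\rfloor$ are admissible for every $T\ge2G$, provided $M\ge4G$.
- Suppose each unit is absolutely regular with coefficients at most $\varrho(\cdot)$, and the blocks are at least $\ell$ periods apart. The standard blocking argument (Yu 1994) gives $\zeta\le(2G-1)N\varrho(\ell)$.

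**Theorem 2.** *Under Assumption 1, for every $x>0$,*
$$\Pr\big(D(\hat\beta,\beta^0)>xr\big)\le Cx^{-2}+\zeta.$$
*If $\zeta=0$, then $\mathbb E\,D(\hat\beta,\beta^0)^2\le C\min\{1,r^2\}$.*

Theorems 1 and 2 give the main result.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$\inf_{\hat\beta}\sup_{\mathcal P}\big\{\mathbb E\,d_H(\hat\beta,\beta^0)^2\big\}^{1/2}\asymp\begin{cases}\min\{1,r\},&T\ge2G,\\ 1,&T<2G.\end{cases}$$
*If the memberships are known and $T\ge2$, the rate is $\min\{1,\varepsilon/\sqrt N\}$. As $N\to\infty$, $r\to0$ if and only if (1) holds.*

**Remark 2.** The gain over CO requires a different estimator. For $G=1$, their estimator with unit-specific first stages is 2SLS with $Nm$ instruments. In the homoskedastic model with endogeneity, its consistency requires $\lambda/m\to\infty$ (Chao and Swanson 2005). If every unit's instrument matrix has rank $T$, its fitted values are the endogenous regressors themselves.

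### 4.2 Inference

Let $\psi_i=\nabla q_i$, and define
$$\hat\Omega(\beta)=\frac1N\sum_i\psi_i(\beta)\psi_i(\beta)',\qquad \hat J=\nabla^2\hat Q(\hat\beta),\qquad \hat V=\hat J^{-1}\hat\Omega(\hat\beta)\hat J^{-1}.$$

**Assumption 2.**

(a) Assumption 1 holds with $p=4$, and $T\|\Gamma_i\|^2\le M\lambda$ for every $i$.

(b) One of the following two conditions holds.

- (i) $\operatorname{Var}(|I_l|^{1/2}\operatorname{vec}S_{il})\succeq M^{-1}I$ for all $i$ and $l$.
- (ii) $m\le M\lambda$, and $\operatorname{Var}(|I_l|^{-1/2}\sum_{t\in I_l}z_{it}u_{it})\succeq M^{-1}I$ for all $i$ and $l$.

Condition (i) places no restriction on strength. Condition (ii) covers strong instruments and allows $x_{it}$ and $z_{it}$ to share components, such as a constant.

**Theorem 3.** *Suppose Assumption 2 holds, $N\to\infty$, and $\zeta\to0$. Then, whether or not (1) holds,*
$$N\,\nabla\hat Q(\beta^0)'\hat\Omega(\beta^0)^{-1}\nabla\hat Q(\beta^0)\to_d\chi^2_{dG}.$$
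*If (1) holds, then also*
$$\sqrt N\,\hat V^{-1/2}(\hat\beta-\beta^0)\to_d\mathcal N(0,I_{dG}).$$

The same standard errors are thus valid in all three rows of the table, with $T$ fixed or growing. No bias correction is needed.

### 4.3 Group memberships

Let $\hat g_i$ minimize $\sum_jf_{ij}(\hat\beta_g)$ over $g$. Classification requires a condition on each unit, analogous to CO's Assumption 8(a):
$$T\|\Gamma_i(\beta^0_{g_i^0}-\beta_h^0)\|^2\ge\lambda/M\quad\text{for all }i\text{ and }h\ne g_i^0. \tag{3}$$

**Theorem 4.** *Under Assumption 1 and (3),*
$$\Pr(\hat g_i\ne g_i^0)\le C(r^2+\varepsilon^p)+\zeta,\qquad \Pr(\hat g_i\ne g_i^0\text{ for some }i)\le C(r^2+N\varepsilon^p)+\zeta.$$

In the setting of CO, $\varepsilon\asymp T^{-1/2}$. If Assumption 1(c) holds for every $p$ and $\zeta\to0$, the second bound is their $o(1)+o(NT^{-\delta})$ for all $\delta>0$.

**Remark 3.** When $\zeta\to0$, the first bound vanishes as soon as $\kappa\to\infty$. This condition is necessary. By (A6) in the Appendix, the laws of a unit under two different memberships can have Kullback–Leibler divergence at most $C\varepsilon^{-2}$. The two error probabilities of any classifier then sum to at least $\frac12\exp(-C\varepsilon^{-2})$ (Tsybakov 2009, Lemma 2.6), even if $\beta^0$ is known. In the range $N^{-1/(2G)}\ll\kappa\lesssim1$, the coefficients can be estimated consistently but the memberships cannot.

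### 4.4 Choice of number of groups

Fix $G^{\max}\ge G$ and take $2G^{\max}$ blocks, each of length at least $T/M$. For $L\le G^{\max}$, let $\hat Q_L$ be the criterion for $L$ groups, computed from the first $2L$ blocks. Define
$$\hat s_L^2=\frac1N\sum_i\prod_{j\le L}\|A_{ij}\|^2,\qquad \hat G=\min\Big\{L:\min_{\mathcal B^L}\hat Q_L\le\frac{\hat s_L\log N}{\sqrt N}\Big\},$$
with $\hat G=G^{\max}$ if the set is empty.

**Theorem 5.** *Suppose Assumption 2 and (1) hold, $N\to\infty$, and $\zeta\to0$. Then $\Pr(\hat G=G)\to1$.*

## 5 Extensions

### 5.1 Weaker conditions on dependence

CO do not assume independent units, and they use strong mixing rather than absolute regularity. Both features can be accommodated with more moments.

**Theorem 6.** *Let $m$ be fixed, and let Assumption 1(a) and (c)–(e) hold with $p=8G$. Constants may depend on $m$.*

*(a) With no further restriction on dependence, $\{\mathbb E\,D(\hat\beta,\beta^0)^2\}^{1/2}\le Cs$.*

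*(b) Suppose the units are independent, and their strong mixing coefficients at the smallest distance between blocks are at most $\alpha$. Then $\{\mathbb E\,D(\hat\beta,\beta^0)^2\}^{1/2}\le Cs(N^{-1/2}+\alpha^{1/2})$.*

With $\lambda\asymp T$, part (a) gives the rate $T^{-1/2}$ under arbitrary cross-sectional dependence. Part (b), with gaps of order $T$, gives $(NT)^{-1/2}$ under CO's mixing rate when $N$ grows at most polynomially in $T$.

### 5.2 Oracle equivalence with strong instruments

The estimator $\hat\beta$ has the optimal rate, but splitting the sample inflates its variance. In the setting of CO, a second step removes this loss. The benchmark is the infeasible estimator that knows the memberships and the first stages:
$$\beta_g^{\rm or}=\Big(\sum_{i\in g}\sum_t\Pi_i'z_{it}x_{it}'\Big)^{-1}\sum_{i\in g}\sum_t\Pi_i'z_{it}y_{it}.$$

Take a second collection of disjoint blocks. It consists of $I_0^\circ,\dots,I_{2G}^\circ$, each of length $n=\lfloor T^{2/3}\rfloor$, and a block $I_*$ containing the last $T_*$ periods, where $T_*/T\to1$.

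1. On $I_0^\circ$, compute the average $\hat\Gamma_i$ of $z_{it}x_{it}'$ and the least squares first-stage coefficient. Let $\hat\Pi_i$ be the projection of the latter onto a fixed compact convex set containing all the $\Pi_i$.

2. Compute $f_{ih}^\circ$ from $I_{2h-1}^\circ$ and $I_{2h}^\circ$ as in Section 4.1. With $\delta=1/\log T$, set
$$\omega_{ig}(\beta)=\prod_{h\ne g}\frac{f_{ih}^\circ(\beta_h)}{\delta+\|\hat\Gamma_i(\beta_g-\beta_h)\|^2}.$$

3. Let $\check\beta_g$ solve $\sum_i\omega_{ig}(\hat\beta)\sum_{t\in I_*}\hat\Pi_i'z_{it}(y_{it}-x_{it}'b)=0$ for $b$.

At $\beta^0$, the weight is close to one for members of group $g$. With independent blocks, it has mean exactly zero for all other units, so they contribute no bias.

**Assumption 3.** The number $m$ is fixed, and $\lambda=\rho T$ for a fixed $\rho>0$. The matrices $\Sigma_i=\mathbb E[z_{it}z_{it}']$ do not depend on $t$ and have eigenvalues in $[1/M,M]$. For every $x>0$,
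$$\max_i\Pr\Big(\Big\|n^{-1}\sum_{t\in I_0^\circ}z_{it}z_{it}'-\Sigma_i\Big\|>x\Big)\to0.$$

**Theorem 7.** *Suppose Assumptions 1 and 3 and condition (3) hold, $T\to\infty$, and $\zeta\to0$ for both collections of blocks. Then, for every $g$,*
$$\sqrt{NT}\,(\check\beta_g-\beta_g^{\rm or})\to_p0.$$

With independent periods, $T$ may diverge arbitrarily slowly relative to $N$.

## 6 Conclusion

With $G$ latent groups and unrestricted first stages, the coefficients can be estimated consistently exactly when $T\ge2G$ and $\lambda/\sqrt m\gg N^{-1/(2G)}$. Not knowing the groups multiplies the optimal rate by a factor of order $1+(\sqrt m/\lambda)^{G-1}$.

Our conditions do not contain those of CO in every respect. We take $\mathbb E[z_{it}x_{it}']$ to be constant over time, and we need either independent units or additional moments. We also do not treat their model with time-varying group effects. Optimal rates in that model, and under shrinking group separation, are not determined here.

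## Appendix A. Proofs of theorems

### A.1 Lemmas

In the lemmas and in the proofs of Theorems 2–6, we multiply every $S_{il}$ by $(T/\lambda)^{1/2}$ and keep the notation. This does not change $\hat\beta$, $\hat V$, $\hat g_i$, $\hat G$, or the score statistic.

Let $F_i=(T/\lambda)^{1/2}\Gamma_i$, $P_g=(\beta_g^0,I_d)$, and $\Theta_i=F_iP_{g_i^0}$. By Assumption 1(c) and (e),
$$S_{il}=\Theta_i+\lambda^{-1/2}E_{il},\quad \mathbb EE_{il}=0,\quad \|v'E_{il}w\|_{L^p}\le C\|v\|\|w\|,\quad \|F_i\|^2\le M(1+\kappa^{-1}). \tag{A1}$$
Define
$$H_i=\Theta_i'\Theta_i,\qquad U_{ij}=A_{ij}-H_i,\qquad X_i=\bigotimes_{j=1}^GA_{ij}-H_i^{\otimes G},\qquad \bar X=\frac1N\sum_iX_i.$$
Let $\Phi(\beta)=(G!)^{-1}\sum_\pi\bigotimes_j\tilde\beta_{\pi(j)}\tilde\beta_{\pi(j)}'$, a fixed matrix-valued polynomial. Then
$$q_i(\beta)=\bar q_i(\beta)+\langle X_i,\Phi(\beta)\rangle,\qquad \bar q_i(\beta)=\prod_g\|F_i(\beta^0_{g_i^0}-\beta_g)\|^2. \tag{A2}$$
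Write $Q=N^{-1}\sum_i\bar q_i$. We also use
$$s\asymp\varepsilon(1+\varepsilon)^{G-1}. \tag{A3}$$
Indeed, $\lambda\ge\kappa$, so both sides are of order $\varepsilon$ if $\kappa\ge1$ and of order $\kappa^{-G}$ otherwise.

**Lemma 1.** *Suppose Assumption 1 holds and $\zeta=0$. Then $U_{ij}$ and $X_i$ have mean zero, and*
$$\|H_i\|\le C(1+\varepsilon),\qquad \|U_{ij}\|_{L^p}\le C\varepsilon,\qquad \|X_i\|_{L^p}\le Cs.$$

**Lemma 2.** *Suppose Assumption 1(a) and (d) hold.*

*(a) For every group $k$, all vectors $a_1,\dots,a_G$, and all nonnegative integers $l_1,\dots,l_G$ not all zero,*
$$\frac1N\sum_{i\in k}\prod_h\|F_ia_h\|^{2l_h}\ge\prod_h\|a_h\|^{2l_h}.$$

*(b) $Q(\beta)\ge cD(\beta,\beta^0)^2$ on $\mathcal B^G$.*

*(c) For every realization of the data, $D(\hat\beta,\beta^0)\le C\|\bar X\|$.*

**Lemma 3.** *Suppose Assumption 2 holds and $\zeta=0$. Then $\Omega=N^{-1}\sum_i\operatorname{Var}\psi_i(\beta^0)$ satisfies $cs^2I\preceq\Omega\preceq Cs^2I$.*

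The last lemma is the standard two-prior form of Le Cam's method.

**Lemma 4.** *Consider two priors on data-generating processes, each with a fixed set of coefficients and each giving mass at least $7/8$ to $\mathcal P$. Suppose the two sets are at Hausdorff distance at least $2x$, and the two marginal laws of the data have Kullback–Leibler divergence at most $1/8$. Then every estimator satisfies $\sup_{\mathcal P}\Pr(d_H(\hat\beta,\beta^0)\ge x)\ge1/4$.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** The bound on $H_i$ follows from (A1). Write $E_1=E_{i,2j-1}$ and $E_2=E_{i,2j}$. For every symmetric matrix $Z$,
$$\langle U_{ij},Z\rangle=\lambda^{-1/2}\langle E_1,\Theta_iZ\rangle+\lambda^{-1/2}\langle E_2,\Theta_iZ\rangle+\lambda^{-1}\langle E_2,E_1Z\rangle. \tag{A4}$$
The three terms have mean zero and are uncorrelated.

Take $\|Z\|=1$. The first two terms have $L^p$ norm at most $C\lambda^{-1/2}(1+\kappa^{-1/2})\le C\varepsilon$, because $\lambda\ge\kappa$. Conditioning on $E_1$ bounds the $L^p$ norm of the third by $C\lambda^{-1}\|E_1\|_{L^p}$. Minkowski's inequality, applied to the squared entries, gives $\|E_1\|_{L^p}\le C\sqrt m$. Hence $\|U_{ij}\|_{L^p}\le C\varepsilon$.

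Expanding $\bigotimes_j(H_i+U_{ij})$ writes $X_i$ as a sum of $2^G-1$ products, each containing at least one $U_{ij}$. The $U_{ij}$ are independent over $j$. Each product therefore has mean zero and $L^p$ norm at most $C\varepsilon(1+\varepsilon)^{G-1}$. Now apply (A3). ∎

**Proof of Lemma 2.** (a) By homogeneity, we may take unit vectors. Let $o_i=\mathbf 1\{i\in k\}\min_h\|F_ia_h\|^2$ and $l=\sum_hl_h\ge1$. By Jensen's inequality and Assumption 1(d), the left side is at least
$$\frac1N\sum_io_i^l\ge\Big(\frac1N\sum_io_i\Big)^l\ge1.$$

(b) By (a), $Q(\beta)\ge\prod_g\|\beta_k^0-\beta_g\|^2$ for every $k$. Let $x=\max_k\min_g\|\beta_k^0-\beta_g\|$, and take $k$ attaining the maximum.

If $x\ge1/(2M)$, then $Q(\beta)\ge(2M)^{-2G}$. This suffices because $D$ is bounded on $\mathcal B^G$.

Otherwise, each of the $G$ disjoint open balls of radius $1/(2M)$ around the true coefficients contains exactly one $\beta_g$. Then $D\le x$ and $Q(\beta)\ge x^2(2M)^{-2(G-1)}$.

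(c) The function $\hat Q$ is symmetric, so the relabeled $\hat\beta$ is still a minimizer. Since $Q(\beta^0)=0$, part (b) and (A2) give
$$cD(\hat\beta,\beta^0)^2\le Q(\hat\beta)\le\langle\bar X,\Phi(\beta^0)-\Phi(\hat\beta)\rangle\le C\|\bar X\|\,D(\hat\beta,\beta^0).\qquad∎$$

**Proof of Lemma 3.** Since $\nabla\bar q_i(\beta^0)=0$, the vector $\psi_i(\beta^0)$ is a bounded linear function of $X_i$. Lemma 1 gives the upper bound.

For the lower bound, fix a unit vector $v=(v_1',\dots,v_G')'$ and choose $k$ with $\|v_k\|^2\ge1/G$. Let $B_g(\theta)=\tilde b\tilde b'$, evaluated at $b=\beta_g^0+\theta v_g$. Then $v'\psi_i(\beta^0)=\Psi(A_{i1},\dots,A_{iG})$, where $\Psi$ is the multilinear form on symmetric matrices given by
$$\Psi(A_1,\dots,A_G)=\frac{d}{d\theta}\Big|_{\theta=0}\frac1{G!}\sum_\pi\prod_j\langle A_j,B_{\pi(j)}(\theta)\rangle.$$

Suppose $H$ is symmetric and $H\tilde\beta_k^0=0$. Then $\langle H,B_k(\theta)\rangle=O(\theta^2)$, so only permutations with $\pi(1)=k$ contribute to $\Psi(A,H,\dots,H)$. Put
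$$w(\theta)=\prod_{h\ne k}\langle H,B_h(\theta)\rangle,\qquad Z_H=w(0)\dot B_k(0)+\dot w(0)B_k(0).$$
Using $P_k\tilde\beta_k^0=0$, we obtain
$$\Psi(A,H,\dots,H)=\frac{\langle A,Z_H\rangle}G,\qquad P_kZ_H=-w(0)\,v_k\tilde\beta_k^{0\prime},\qquad \|Z_H\|\ge c|w(0)|. \tag{A5}$$

Now expand $\Psi(H_i+U_{i1},\dots,H_i+U_{iG})$. Its $2^G$ terms are uncorrelated, so its variance is at least that of any one term. We use two of them.

*The term containing only $U_{i1}$.* For $i\in k$, apply (A5) with $H=H_i$. Then $w(0)$ equals
$$w_i=\prod_{h\ne k}\|F_i(\beta_k^0-\beta_h^0)\|^2.$$
With $Z=Z_{H_i}$, the first term of (A4) is $-\lambda^{-1/2}w_i(F_iv_k)'E_1\tilde\beta_k^0$. Under either condition in Assumption 2(b), its variance is at least $c\lambda^{-1}w_i^2\|F_iv_k\|^2$. Lemma 2(a) gives $v'\Omega v\ge c\lambda^{-1}$. Under (ii) we have $s^2\le C\lambda^{-1}$, which completes that case.

Under (i), conditioning on $E_1$ shows that the third term of (A4) has variance at least
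$$c\lambda^{-2}\mathbb E\|E_1Z\|^2\ge c\kappa^{-2}\|Z\|^2.$$
By (A5) and Lemma 2(a), $v'\Omega v\ge c\kappa^{-2}N^{-1}\sum_{i\in k}w_i^2\ge c\kappa^{-2}$. When $G=1$, the last step holds because $w_i=1$ for all $i$.

*The term containing every $U_{ij}$.* Under (i), we have just shown that each $U_{ij}$ has covariance at least $c\kappa^{-2}I$ on the space of symmetric matrices. By independence, the covariance of $\bigotimes_jU_{ij}$ is the tensor product of these covariances. Hence
$$\operatorname{Var}\Psi(U_{i1},\dots,U_{iG})\ge c\kappa^{-2G}\|\Psi\|^2,$$
where $\|\Psi\|$ is the Euclidean norm of the form. Taking $H=P_k'P_k$ in (A5) gives $w(0)=\prod_{h\ne k}\|\beta_k^0-\beta_h^0\|^2\ge c$. Evaluating $\Psi$ at $(Z_H,H,\dots,H)$ then shows that $\|\Psi\|\ge c$.

Altogether, $v'\Omega v\ge c\max\{\lambda^{-1},\kappa^{-2},\kappa^{-2G}\}\ge cs^2$. ∎

**Proof of Lemma 4.** By Pinsker's inequality, the total variation distance between the marginal laws is at most $1/4$. An estimate cannot be at distance less than $x$ from both sets. The two prior-averaged failure probabilities therefore sum to at least $3/4$, and one of them is at least $3/8$. Processes outside $\mathcal P$ account for at most $1/8$. ∎

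### A.3 Proof of Theorem 1

Constants in this proof depend only on $(G,d)$. We first take $d=1$.

**Construction.** Let $\tau^2=\lambda/(16T)\le1/16$ and $\sigma^2=128G$. For $|b|\le1/2$ and $\eta\in\{-1,1\}^m\cup\{0\}$, generate a unit independently over $t$ as follows. Draw an index $j_t$ uniformly from $\{1,\dots,m\}$ and an independent uniform sign $\xi_t$. Set $z_t=\sigma\sqrt m\,\xi_te_{j_t}$, where $e_j$ is the $j$th coordinate vector. Draw $(x_t,y_t)\in\{-1,1\}^2$ with
$$\Pr(x_t=x,\ y_t=y\mid z_t)=\tfrac14\{1+\tau\xi_t\eta_{j_t}(x+by)\}.$$
Then
$$\mathbb E[y_t-bx_t\mid z_t]=0,\qquad \mathbb E[z_tz_t']=\sigma^2I_m,\qquad \Gamma=\sigma\tau\eta/\sqrt m.$$

Call the unit active if $\eta\ne0$. For an active unit, $T\|\Gamma\|^2=8G\lambda$. For $M_0$ large, a panel of independent such units belongs to $\mathcal P$ if the group coefficients are at least $1/(8G)$ apart and each group has at least $N/(8G)$ active units.

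Let $\mathbb E_0$ denote expectation under $\eta=0$, and let $L_{b,\eta}$ be the likelihood ratio with respect to that law. Under $\mathbb E_0$, the variables $x_t$, $y_t$, and $\xi_t$ are independent uniform signs. Hence
$$\mathbb E_0[L_{b,\eta}L_{\bar b,\bar\eta}]=\{1+\tau^2R(1+b\bar b)\}^T,\qquad R=\eta'\bar\eta/m. \tag{$*$}$$
Let $\bar L_b$ be the average of $L_{b,\eta}$ over uniform $\eta\in\{-1,1\}^m$. Set $b_g=(g-1)/(4G)$.

**Step 1: the term $\varepsilon/\sqrt N$.** We claim that, for $0\le\theta\le1/2$,
$$\mathrm{KL}(\bar L_\theta,\bar L_0)\le C\theta^2\min\{\lambda,\lambda^2/m\}\le C\theta^2\varepsilon^{-2}. \tag{A6}$$

The instruments have the same law in both cases, so we condition on them. Let $n_j=\#\{t:j_t=j\}$. The $m$ cells of observations are conditionally independent. After multiplying $(x_t,y_t)$ by $\xi_t$, a cell with $n$ observations has likelihood ratio
$$\ell_b=\tfrac12\prod_{t\le n}\{1+\tau(x_t+by_t)\}+\tfrac12\prod_{t\le n}\{1-\tau(x_t+by_t)\}.$$
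Let $K(n)=\mathrm{KL}(\ell_\theta,\ell_0)$. Convexity of the divergence, and the bound $\mathrm{KL}\le\chi^2$ for one observation, give
$$K(n)\le\frac{n\tau^2\theta^2}{1-\tau}\le2n\tau^2\theta^2.$$

If $n\tau^2\le1$, the inequality between arithmetic and geometric means gives $\ell_0\ge(1-\tau^2)^{n/2}\ge e^{-1}$. Formula $(*)$ with $m=1$ and $T=n$ then yields
$$K(n)\le e\,\mathbb E_0(\ell_\theta-\ell_0)^2=e\sum_{k\ge2,\ k\text{ even}}\binom nk\tau^{2k}\{(1+\theta^2)^k-1\}\le C\theta^2n(n-1)\tau^4.$$
The last step uses $(1+\theta^2)^k-1\le2^k\theta^2$ and $\binom nk\le n(n-1)n^{k-2}/k!$. If $n\tau^2>1$, the same bound follows from the first one, because $n\tau^2\le2n(n-1)\tau^4$.

Both bounds thus hold for all $n$. Summing over cells, with $\sum_jn_j=T$ and $\mathbb E\sum_jn_j(n_j-1)=T(T-1)/m$, proves (A6).

Now fix memberships with group sizes as equal as possible, and draw the $\eta_i$ independently and uniformly from $\{-1,1\}^m$. Compare the coefficients $(0,b_2,\dots,b_G)$ and $(\theta,b_2,\dots,b_G)$, where $\theta=c_1\min\{1,\varepsilon/\sqrt N\}$. For small $c_1$, both priors are supported on $\mathcal P$, the Hausdorff distance is $\theta$, and the divergence is at most $CN\theta^2\varepsilon^{-2}\le1/8$. Lemma 4 applies. The memberships agree under both priors, so this also proves the assertion for known memberships.

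**Step 2: matching moments.** Consider the map that sends weights and atoms $(p_g,b_g)_{g\le G}$ to the moments $(\sum_gp_gb_g^j)_{j=0}^{2G-1}$. Its Jacobian is nonsingular at $p_g=1/G$ and the atoms chosen above. Indeed, a left null vector would define a nonzero polynomial of degree at most $2G-1$ with $G$ double roots.

By the inverse function theorem, there is a smooth family of probability measures $\nu_\theta$, $0\le\theta\le\theta_0$, with weights $p_g(\theta)$ and atoms $b_g(\theta)$, that starts at this point and satisfies
$$\mu_j:=\int b^j\,d(\nu_\theta-\nu_0)=\begin{cases}0,&j\le2G-2,\\ \theta,&j=2G-1.\end{cases}$$
Reduce $\theta_0$ so that $p_g(\theta)\ge1/(2G)$, $|b_g(\theta)|\le1/2$, and the atoms are at least $1/(8G)$ apart. On $[-1/2,1/2]$, every power $b^j$ is bounded by one and is 1-Lipschitz. Hence $|\mu_j|\le C\theta$ uniformly in $j$.

The polynomial $\varphi(b)=b^{G-1}\prod_g(b-b_g)$ is monic of degree $2G-1$ and vanishes on the support of $\nu_0$. Therefore
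$$\theta=\int\varphi\,d\nu_\theta\le C\,d_H\big(\{b_g(\theta)\},\{b_g\}\big). \tag{A7}$$

**Step 3: the term $\kappa^{-G}/\sqrt N$ and short panels.** Under the prior indexed by $\theta$, each unit independently draws its coefficient from $\nu_\theta$. Independently of this, it has $\eta_i=0$ with probability $1/2$, and uniform $\eta_i\in\{-1,1\}^m$ otherwise.

A unit is an active member of a given group with probability at least $1/(4G)$. By Chebyshev's inequality, the prior mass outside $\mathcal P$ is at most $16G^3/N$. This is at most $1/8$ for $N\ge N_0=128G^3$.

Marginally, the units are i.i.d. with likelihood ratio
$$\Lambda_\theta=\tfrac12+\tfrac12\int\bar L_b\,d\nu_\theta(b)\ge\tfrac12.$$
By $(*)$, with $R$ now the average of $m$ independent uniform signs,
$$\chi^2(\Lambda_\theta,\Lambda_0)\le2\,\mathbb E_0(\Lambda_\theta-\Lambda_0)^2=\frac12\sum_{k=0}^T\binom Tk\tau^{2k}\,\mathbb E[R^k]\sum_{j=0}^k\binom kj\mu_j^2.$$
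Terms with $k\le2G-2$ vanish by moment matching. Terms with odd $k$ vanish by the symmetry of $R$. Only even $k\ge2G$ remain.

If $T<2G$, the two marginal laws therefore coincide. Taking $\theta=\theta_0$ in (A7) and Lemma 4 proves the assertion for short panels.

In general, $\mathbb E[R^{2l}]\le(2l)!/(2^ll!\,m^l)$, the corresponding Gaussian moment. The inner sum is at most $C2^k\theta^2$. For $\kappa\le1$, it follows that
$$\chi^2(\Lambda_\theta,\Lambda_0)\le C\theta^2\sum_{l\ge G}\frac{(2T^2\tau^4/m)^l}{l!}\le C\theta^2\kappa^{2G}.$$
Take $\theta=c_2\min\{1,\kappa^{-G}/\sqrt N\}$ with $c_2$ small. The divergence for $N$ units is at most $1/8$. By (A7) and Lemma 4, we obtain the lower bound $c\min\{1,\kappa^{-G}/\sqrt N\}$.

For $\kappa>1$ we have $\kappa^{-G}\le\varepsilon$, and Step 1 suffices. The larger of the two lower bounds proves the theorem for $d=1$.

When $m=1$, inactive units can be dispensed with. They serve only to bound $\Lambda_0$ from below when $\kappa=\lambda\le1$. In that case $\bar L_b\ge(1-4\tau^2)^{T/2}\ge e^{-1/4}$ already holds. This justifies Remark 1.

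**Step 4: $d>1$.** Use the construction above with $m-d+1\ge m/d$ instruments for the first regressor. For each remaining regressor, draw a new independent uniform sign $\xi$ in each period. Use $\tau\xi$ as the regressor and $\sigma\xi$ as an additional instrument, and set the coefficient to zero.

For an active unit, $T\|\Gamma a\|^2=8G\lambda\|a\|^2$ for all $a$. Membership in $\mathcal P$ is therefore verified as before. The added variables do not affect the divergences, and replacing $m$ by $m-d+1$ changes $r$ and $\varepsilon$ by bounded factors. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

The statistics in Theorems 2–5 depend only on the data in the blocks. Replacing the joint law of the blocks by the product of their marginals changes any probability by at most $\zeta$. It preserves (A1) and Assumption 2(b). We may thus assume $\zeta=0$ in these four proofs.

By Lemma 1 and independence across units, $\mathbb E\|\bar X\|^2\le Cs^2/N=Cr^2$. Theorem 2 follows from Lemma 2(c), Markov's inequality, and the boundedness of $\mathcal B$.

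For the corollary, take $M_0\ge4G$ and combine Theorems 1 and 2.

With known memberships, apply Theorem 2 with one group to the $N_g$ units of group $g$. They satisfy Assumption 1 with strength $\lambda N/N_g\ge\lambda$. The resulting rate is at most $C\varepsilon/\sqrt N$, and Theorem 1 supplies the matching lower bound.

Finally, $\kappa^{-G}\le s\le C(1+\kappa^{-G})$. Hence, as $N\to\infty$, $r\to0$ is equivalent to (1). ∎

### A.5 Proof of Theorem 3

The vectors $\psi_i(\beta^0)/s$ are independent and centered, with bounded fourth moments by Lemma 1. Lemma 3, Lyapunov's theorem, and Chebyshev's inequality give
$$\sqrt N\,\Omega^{-1/2}\nabla\hat Q(\beta^0)\to_d\mathcal N(0,I),\qquad \hat\Omega(\beta^0)-\Omega=o_p(s^2). \tag{A8}$$
This proves the first assertion.

Suppose now that (1) holds, and write $D=D(\hat\beta,\beta^0)=O_p(r)=o_p(1)$. Assumption 2(a) gives $\|F_i\|\le C$, so the derivatives of $\bar q_i$ are bounded on $\mathcal B^G$.

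The matrix $J=\nabla^2Q(\beta^0)$ is block diagonal, with $k$th block $2N^{-1}\sum_{i\in k}w_iF_i'F_i$. By Lemma 2(a), $cI\preceq J\preceq CI$. By (A2), uniformly on the segment joining $\beta^0$ and $\hat\beta$,
$$\|\nabla^2\hat Q-J\|\le C(D+\|\bar X\|)=o_p(1).$$
With probability approaching one, $\hat\beta$ is interior. Its first-order condition then gives
$$\hat\beta-\beta^0=-\{J+o_p(1)\}^{-1}\nabla\hat Q(\beta^0).$$

By (A2) again, $\|\psi_i(\hat\beta)-\psi_i(\beta^0)\|\le C(1+\|X_i\|)D$. Hence
$$\frac1{Ns^2}\sum_i\|\psi_i(\hat\beta)-\psi_i(\beta^0)\|^2=O_p\Big(\frac{(1+s^2)r^2}{s^2}\Big)=O_p(N^{-1}+r^2)=o_p(1).$$
The Cauchy–Schwarz inequality and (A8) give $\hat\Omega(\hat\beta)-\Omega=o_p(s^2)$.

Every subsequence has a further subsequence along which $J$ and $\Omega/s^2$ converge to positive definite limits. Slutsky's theorem along these subsequences proves the second assertion. ∎

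### A.6 Proof of Theorem 4

The bounds are trivial if $\varepsilon>1$. Otherwise $\|H_i\|\le C$, and
$$\big|f_{ij}(\hat\beta_g)-\|F_i(\beta^0_{g_i^0}-\beta_g^0)\|^2\big|\le C\{D(\hat\beta,\beta^0)+\|U_{ij}\|\}.$$
The squared norm on the left is zero for $g=g_i^0$. By (3), it is at least $1/M$ for every other $g$.

There is therefore a constant $c>0$ such that $\hat g_i=g_i^0$ whenever $D(\hat\beta,\beta^0)\le c$ and $\max_j\|U_{ij}\|\le c$. By Theorem 2 and Lemma 1, these events fail with probabilities at most $Cr^2$ and $C\varepsilon^p$. This gives the first bound. A union bound over $i$ for the second event gives the second. ∎

### A.7 Proof of Theorem 5

Let $L<G$. For any $L$ candidate coefficients, some $\beta_k^0$ is at distance at least $1/(2M)$ from all of them. Lemma 2(a) gives $\mathbb E\hat Q_L(\beta)\ge(2M)^{-2L}$ on $\mathcal B^L$. The proof of Lemma 1, with $L$ factors, gives
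$$\sup_\beta|\hat Q_L(\beta)-\mathbb E\hat Q_L(\beta)|=O_p(r)=o_p(1).$$
Moreover, $\mathbb E\hat s_L^2\le C(1+\varepsilon)^{2L}$, and $(1+\varepsilon)^G\le C(1+s)=O(\sqrt N)$. The threshold $\hat s_L\log N/\sqrt N$ is therefore $O_p(N^{-1/(2G)}\log N)=o_p(1)$. Thus $L$ is rejected with probability approaching one.

For $L=G$, we have $\min\hat Q_G\le\hat Q_G(\beta^0)=O_p(s/\sqrt N)$. Since $\|\psi_i(\beta^0)\|\le C\prod_j\|A_{ij}\|$, Lemma 3 and (A8) give
$$\hat s_G^2\ge c\operatorname{tr}\hat\Omega(\beta^0)\ge cs^2$$
with probability approaching one. Thus $G$ is accepted with probability approaching one. ∎

### A.8 Proof of Theorem 6

Lemma 2(c) does not use independence, so it suffices to bound $\|\bar X\|_{L^2}$.

For fixed $m$, (A1) gives $\|\Theta_i\|\le C(1+\lambda^{-1/2})$. Each entry of $X_i$ is then a sum of boundedly many terms. Each term is a nonrandom coefficient times a product of between one and $2G$ entries of the matrices $E_{il}$, taken from distinct blocks. The absolute value of the coefficient is at most
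$$C\lambda^{-1/2}(1+\lambda^{-1/2})^{2G-1}\le Cs.$$
Hölder's inequality gives $\|X_i\|_{L^2}\le Cs$, which proves (a).

For (b), write each product as $Y_1Y_2$, where $Y_1$ is the centered entry from the earliest block. Davydov's (1968) inequality states that
$$|\operatorname{Cov}(Y_1,Y_2)|\le C\alpha^{1/2}\|Y_1\|_{L^4}\|Y_2\|_{L^4}.$$
Both norms are bounded because $p=8G$. Hence $\|\mathbb EX_i\|\le Cs\alpha^{1/2}$. Independence across units gives $\|\bar X-\mathbb E\bar X\|_{L^2}\le Cs/\sqrt N$. ∎

### A.9 Proof of Theorem 7

We return to the original scale. Constants may now depend on $m$, $\rho$, and the compact set used to define $\hat\Pi_i$. The matrices $\Gamma_i$ and $\Pi_i=\Sigma_i^{-1}\Gamma_i$ are bounded. By Theorem 2, $\hat\beta-\beta^0=O_p((NT)^{-1/2})$.

Fix $g$. Let $\hat\Gamma_{i*}$ and $e_i$ be the averages over $I_*$ of $z_{it}x_{it}'$ and $z_{it}(y_{it}-x_{it}'\beta_g^0)$. Then $\check\beta_g-\beta_g^0=K(\hat\beta)^{-1}R(\hat\beta)$, where
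$$K(\beta)=\frac1N\sum_i\omega_{ig}(\beta)\hat\Pi_i'\hat\Gamma_{i*},\qquad R(\beta)=\frac1N\sum_i\omega_{ig}(\beta)\hat\Pi_i'e_i.$$
We have $\|e_i\|_{L^2}\le C$ for all $i$. For $i\in g$, the vector $e_i$ is centered and $\|e_i\|_{L^2}\le CT^{-1/2}$. By Assumptions 1(d) and 3,
$$K^0:=\frac1N\sum_{i\in g}\Pi_i'\Gamma_i=\frac1N\sum_{i\in g}\Gamma_i'\Sigma_i^{-1}\Gamma_i\succeq cI.$$

Steps 1 and 2 concern only the second collection of blocks and do not involve $\hat\beta$. We prove them under independence of these blocks. Their conclusions in probability carry over because $\zeta\to0$.

**Step 1: values at $\beta^0$.** Assumptions 1(c) and 3, together with the boundedness of $\hat\Pi_i$, give $\max_i\|\hat\Pi_i-\Pi_i\|_{L^2}\to0$. The map $v\mapsto(\delta+\|v\|^2)^{-1}$ is bounded by $\delta^{-1}$ and has Lipschitz constant at most $\delta^{-3/2}$.

For $i\in g$, let $d_{ih}=\|\Gamma_i(\beta_g^0-\beta_h^0)\|^2$. By (3), it lies in $[c,C]$ for $h\ne g$. Both $f_{ih}^\circ(\beta_h^0)-d_{ih}$ and $\hat\Gamma_i-\Gamma_i$ have $L^2$ norm at most $Cn^{-1/2}$. By independence of the blocks,
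$$\Big\|\omega_{ig}(\beta^0)-\prod_{h\ne g}\frac{d_{ih}}{\delta+d_{ih}}\Big\|_{L^2}\le C\delta^{-G}n^{-1/2}.$$
Hence $\max_{i\in g}\|\omega_{ig}(\beta^0)\hat\Pi_i-\Pi_i\|_{L^2}\to0$.

For $i\in k$ with $k\ne g$, the weight contains the factor $f_{ik}^\circ(\beta_k^0)$. This is an inner product of two independent centered averages. It has mean zero and $L^2$ norm at most $C/n$. It is independent of the other factors, of $\hat\Pi_i$, and of $e_i$. Thus $\omega_{ig}(\beta^0)\hat\Pi_i'e_i$ is centered, and its $L^2$ norm is at most $C\delta^{-G}/n=o(T^{-1/2})$.

It follows that $R(\beta^0)-N^{-1}\sum_{i\in g}\Pi_i'e_i$ is an average of independent centered terms whose $L^2$ norms are uniformly $o(T^{-1/2})$. The same bounds on the weights give $\mathbb E\|K(\beta^0)-K^0\|\to0$. Therefore
$$R(\beta^0)=\frac1N\sum_{i\in g}\Pi_i'e_i+o_p((NT)^{-1/2}),\qquad K(\beta^0)=K^0+o_p(1). \tag{A9}$$

**Step 2: derivatives.** Let $\mathcal U=\{\beta:\|\beta-\beta^0\|\le n^{-1/2}\}$. Let $S_{il}^\circ$ be the average of $W_{it}$ over $I_l^\circ$, and put
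$$Y_{il}=1+\sqrt n\,\|S_{il}^\circ-\mathbb ES_{il}^\circ\|,\qquad Y_i=\prod_{l=0}^{2G}Y_{il}.$$
By independence, $\|Y_i\|_{L^2}\le C$.

On $\mathcal U$, the numerator $f_{ih}^\circ(\beta_h)$ and its gradient are bounded by $CY_{i,2h-1}Y_{i,2h}$. When $h=g_i^0$, both bounds gain a factor $n^{-1/2}$, because $\|S_{il}^\circ\tilde\beta_h\|\le Cn^{-1/2}Y_{il}$. Each reciprocal denominator is at most $\delta^{-1}$, and its gradient is at most $C\delta^{-3/2}Y_{i0}$. The product rule gives
$$\sup_{\mathcal U}\|\nabla\omega_{ig}\|\le\begin{cases}C\delta^{-G}Y_i,&i\in g,\\ C\delta^{-G}n^{-1/2}Y_i,&i\notin g.\end{cases}$$
Combining this with the bounds on $e_i$ and $\hat\Gamma_{i*}$, and using Markov's inequality, we obtain
$$\sup_{\mathcal U}\|\nabla R\|=O_p(\delta^{-G}n^{-1/2})=o_p(1),\qquad \sup_{\mathcal U}\|\nabla K\|=O_p(\delta^{-G}).$$

**Step 3: conclusion.** With probability approaching one, $\hat\beta\in\mathcal U$. By Step 2 and the rate of $\hat\beta$, both statements in (A9) remain true with $\hat\beta$ in place of $\beta^0$.

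For $i\in g$, the difference $e_i-T^{-1}\sum_{t=1}^Tz_{it}u_{it}$ is centered. By Assumption 1(c), its $L^2$ norm is at most
$$C\{(T_*^{-1}-T^{-1})\sqrt{T_*}+T^{-1}\sqrt{T-T_*}\}=o(T^{-1/2}).$$
Independence across units yields
$$R(\hat\beta)=\frac1{NT}\sum_{i\in g}\sum_t\Pi_i'z_{it}u_{it}+o_p((NT)^{-1/2}),$$
and the leading term is $O_p((NT)^{-1/2})$.

Finally, $(NT)^{-1}\sum_{i\in g}\sum_t\Pi_i'z_{it}x_{it}'=K^0+o_p(1)$. Both $\check\beta_g-\beta_g^0$ and $\beta_g^{\rm or}-\beta_g^0$ therefore equal $(K^0)^{-1}$ times this leading term, up to $o_p((NT)^{-1/2})$. ∎
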